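# Recycling unlabeled data in post-processing for demographic parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chzhen, Hebiri and Taturyan (2024) enforce demographic parity in regression, without the sensitive attribute at inference, by one stochastic pass over $T$ unlabeled points. They report that further passes over the same points help in practice, which their theory does not cover. We ask whether recycling the sample until convergence overfits the fairness constraints. For a fixed set of groups and a prediction grid of size $2L+1$, we prove that the resulting unfairness is $\widetilde{\mathcal O}(T^{-1/2}+L/T)$. The bound holds for every feature distribution and is logarithmic in the regularization parameter. We give a matching lower bound. The recommended grid $L=\sqrt T$ therefore keeps the rate $T^{-1/2}$, although at the same tuning uniform convergence can be as slow as $T^{-1/4}$, up to logarithms. The proof compares the softmax rule with a Gumbel-perturbed rule, whose decision regions become stopping sets once a few dual variables are fixed.

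## 1 Introduction

Demographic parity requires a prediction to have the same law in all protected groups. A convenient way to impose it is post-processing, in which a trained predictor is corrected by dual variables fitted on unlabeled data. In regression one first discretizes the output (Agarwal et al., 2019; Chzhen et al., 2020). Each grid point brings its own constraints, so the number of dual variables grows with the accuracy sought.

Chzhen, Hebiri and Taturyan (2024), henceforth CHT, treat the *unawareness* setup, where the sensitive attribute is not an input of the predictor. They smooth the dual problem with an entropy, observe that unfairness is controlled by the gradient of the smoothed dual, and make this gradient small by a stochastic method. With $L=\sqrt T$ they obtain unfairness of order $T^{-1/2}$, up to a factor involving the norm of the dual solution. Their analysis needs a fresh point at every iteration.

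After their main theorem, CHT remark that cycling through the sample improves performance, and their experiments do so. A method that cycles optimizes the *empirical* dual, with about $\sqrt T$ free parameters. Do the constraints it satisfies on the sample still hold on the population? The usual parameter count gives an error of $\sqrt{L/T}=T^{-1/4}$. We show that the true error is much smaller.

**Contributions.** **i)** We prove that every sufficiently accurate minimizer of the empirical dual has unfairness $\widetilde{\mathcal O}(T^{-1/2}+L/T)$. No density, margin or curvature condition is needed, exact constraints are allowed, and no dual norm appears. **ii)** We show that both terms are necessary, already for two groups. **iii)** We show that uniform convergence fails at this rate. To our knowledge, this is the first distribution-free bound for this estimator that improves on $\sqrt{L/T}$.

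**Organization.** Section 2 sets up the problem. Section 3 explains the argument and relates it to earlier work. Section 4 describes the algorithm and Section 5 states the guarantees. Proofs are in the appendix.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $[\![L]\!]=\{-L,\dots,L\}$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the Kullback–Leibler divergence by $\mathrm{KL}$. Row $\ell$ of a matrix $\theta$ is $\theta_\ell$. The letters $c,C$ stand for positive absolute constants that may change from line to line, and $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2 Problem setup

Let $(X,S,Y)$ consist of features, a sensitive attribute in $[K]$, and a response. Put $\eta(x)=\mathbb E[Y\mid X=x]$, and assume $|\eta|\le B$. Let $p_s=\mathbb P(S=s)>0$, $\tau_s(x)=\mathbb P(S=s\mid X=x)$ and $t_s(x)=1-\tau_s(x)/p_s$. Then $\mathbb E\,t(X)=0$ and
$$
\mathbb E\|t(X)\|^2\le\sigma^2:=\sum_s\frac{1-p_s}{p_s},\qquad \|t(x)\|\le b:=\frac{\sqrt2}{\min_s p_s}. \tag{1}
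$$
As in CHT, we first treat $\eta,\tau,p$ as known.

Predictions take values $y_\ell=\ell B/L$, indexed by labels $\ell\in[\![L]\!]$. Set $m=2L+1$, $d=mK$ and $r_\ell(x)=(\eta(x)-y_\ell)^2$. A randomized prediction $\pi(\ell\mid x)$ has risk and disparity matrix
$$
\mathcal R(\pi)=\mathbb E\sum_\ell\pi(\ell\mid X)r_\ell(X),\qquad g_{\ell s}(\pi)=\mathbb E[\pi(\ell\mid X)t_s(X)].
$$
The entry $g_{\ell s}$ equals $\mathbb P(\widehat Y=y_\ell)-\mathbb P(\widehat Y=y_\ell\mid S=s)$. For tolerances $\varepsilon\in[0,1]^K$, we use the measure of unfairness from the main theorem of CHT:
$$
\mathcal U(\pi)=\Big(\sum_{\ell,s}\big(|g_{\ell s}(\pi)|-\varepsilon_s\big)_+^2\Big)^{1/2}.
$$
This is the distance from $g(\pi)$ to the box $\mathcal E=\prod_{\ell,s}[-\varepsilon_s,\varepsilon_s]$.

For $\beta>0$ and $\theta\in\mathbb R^{m\times K}$, define scores and a softmax prediction by
$$
z_\ell(x,\theta)=\beta\big(\langle\theta_\ell,t(x)\rangle-r_\ell(x)\big),\qquad \pi_\theta(\ell\mid x)\propto e^{z_\ell(x,\theta)}.
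$$
Given i.i.d. copies $X_1,\dots,X_T$ of $X$, the empirical dual is
$$
\widehat F(\theta)=\frac1{\beta T}\sum_{i=1}^T\log\sum_\ell e^{z_\ell(X_i,\theta)}+\psi(\theta),\qquad \psi(\theta)=\sum_{\ell,s}\varepsilon_s|\theta_{\ell s}|.
$$
This is the objective of CHT under the empirical law, written in terms of the difference $\theta$ of their two nonnegative dual matrices.

Let $\widehat g$ and $\widehat{\mathcal R}$ be the empirical versions of $g$ and $\mathcal R$, and abbreviate $g(\pi_\theta)$ to $g(\theta)$. The gradient of $\widehat F-\psi$ is $\widehat g(\theta)$. Write $\bar t=\frac1T\sum_it(X_i)$.

The function $\widehat F$ is unbounded below when $|\bar t_s|>m\varepsilon_s$ for some $s$. We therefore minimize it over $\Theta=[-R,R]^{m\times K}$, with $R\ge1$. Let $\widehat\theta$ be any minimizer, and put
$$
\widehat\pi_i=\pi_{\widehat\theta}(\cdot\mid X_i),\qquad \Delta(\theta)=\beta\big(\widehat F(\theta)-\widehat F(\widehat\theta)\big).
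$$
Throughout, $T\ge16$, $\delta\in(0,1)$, and $M=\sqrt d$ is a Lipschitz constant of $\psi$. All logarithmic factors are collected in
$$
\iota=\log\big(TdbR(1+\beta)(1+M)/\delta\big).
$$

**Remark 2.1.** Lemmas 3.1–3.4, Lemma 4.1(a) and Theorem 5.1 use only that $\|t\|\le b$ with $b\ge1$, that $\mathbb E\|t\|^2\le\sigma^2$, and that $\psi$ is a fixed convex $M$-Lipschitz function on $\Theta$. The costs $r_\ell$ can be arbitrary. These results thus also cover multi-class classification and ridge penalties. With $K=1$, $t\equiv1$ and linear $\psi$, they cover semi-discrete entropic optimal transport.

## 3 Our methodology

We need to control $g(\widehat\theta)-\widehat g(\widehat\theta)$. The first observation is that we cannot afford a supremum over $\theta$.

**Proposition 3.1 (Uniform convergence is slow).** *Let $K=2$, $p=(1/2,1/2)$, $B=1$ and $L\le T$. Suppose that*
$$J=\Big\lfloor\min\Big\{L/2,\ \sqrt{\beta/(128\log(mT))}\Big\}\Big\rfloor\ge1 .$$
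*Then, for some distribution,*
$$
\mathbb E\sup_{\theta\in\Theta}\|g(\theta)-\widehat g(\theta)\|\ge c\sqrt{J/T}-C/\sqrt T .
$$

CHT take $L=\sqrt T$ and $\beta=T/(8\log_2T)$. For this tuning the lower bound is of order $T^{-1/4}/\sqrt{\log T}$. In the example, one popular label borders $J$ others, and each border can be moved to follow the sampling noise. We will show that the minimizer does not move the borders in this way.

**Introducing Gumbel noise.** Attach to each $X_i$ an independent vector $\gamma_i$ of $m$ independent standard Gumbel variables, and let $Z_i=(X_i,\gamma_i)$. This noise is used only in the analysis. We write $\mathbb E_\gamma$ for expectation over it, with the sample held fixed. The *cell* of label $\ell$ is
$$
\mathcal C_\ell(\theta)=\{(x,\gamma):\ z_\ell(x,\theta)+\gamma_\ell>z_k(x,\theta)+\gamma_k\ \text{ for all }k\neq\ell\}.
$$
For fixed $x$ and $\theta$, the pair $(x,\gamma)$ falls in this cell with probability $\pi_\theta(\ell\mid x)$ (McFadden, 1974).

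For a finite collection $D$ of pairs $(x,\gamma)$, define
$$
\Phi_D(\theta)=\sum_{(x,\gamma)\in D}\max_\ell\{z_\ell(x,\theta)+\gamma_\ell\}+\beta T\psi(\theta)+\frac{\|\theta\|^2}{dR^2}.
$$
The last term lies in $[0,1]$ on $\Theta$ and makes the minimizer unique. Let $\widetilde\theta$ be the minimizer over $\Theta$ for $D=(Z_1,\dots,Z_T)$. We associate three quantities with point $i$:

- the soft assignment $\widetilde\pi_i=\pi_{\widetilde\theta}(\cdot\mid X_i)$;
- the hard assignment $h_i=(\mathbb 1\{Z_i\in\mathcal C_\ell(\widetilde\theta)\})_\ell$, which is zero in case of a tie;
- the number $n_i$ of near ties, defined so that exactly $n_i+1$ of the perturbed scores $z_\ell(X_i,\widetilde\theta)+\gamma_{i\ell}$ are within $2/T$ of their maximum.

**Lemma 3.1 (Coupling).** *For every sample,*
$$
\mathbb E_\gamma\sum_i\mathrm{KL}(\widehat\pi_i\,\|\,\widetilde\pi_i)\le Cd\iota\qquad\text{and}\qquad\mathbb E_\gamma\sum_in_i\le Cd\iota .
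$$

**Fixing one row of the dual matrix.** A point inside cell $\ell$ contributes to $\Phi_D$ a term that depends, locally, on $\theta_\ell$ alone. If we fix this row and minimize over the others, such a point can be inserted or deleted without changing the solution. The fitted cell is then determined by the points outside it, so it cannot overfit the points inside it. Searching over the fixed row costs only $K$ parameters, instead of $mK$.

**Lemma 3.2 (Hard cells generalize).** *Let $H=\sum_ih_i\,t(X_i)^\top-Tg(\widetilde\theta)$. With probability at least $1-\delta/2$ over the sample,*
$$
\mathbb E_\gamma\|H\|\le C\big(\sigma\sqrt{TK\iota}+bd\iota\big).
$$

**Removing the noise.** Since $\widetilde\theta$ is fitted to the noise, $h_i$ and $\widetilde\pi_i$ have different means. The difference is controlled by the probability of a tie.

**Lemma 3.3 (Bias).** *For every sample and every $i$, we have $\|\mathbb E_\gamma[\widetilde\pi_i-h_i]\|_1\le5\,\mathbb E_\gamma n_i$.*

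Finally, we pass from $\widetilde\theta$ to $\widehat\theta$ by a standard localization argument. Put $G(\theta)=T(\widehat g(\theta)-g(\theta))$.

**Lemma 3.4 (Localization).** *With probability at least $1-\delta/2$, for all $\theta,\theta'\in\Theta$,*
$$
\|G(\theta)-G(\theta')\|\le Cb\Big(d\iota+\Big(d\iota\sum_i\|\pi_\theta(\cdot\mid X_i)-\pi_{\theta'}(\cdot\mid X_i)\|_1^2\Big)^{1/2}\Big).
$$

**Relation to earlier work.** Post-processing by an empirical dual has been analyzed through uniform convergence. Examples are Chzhen et al. (2020) for discretized regression, Xian and Zhao (2024) for a linear program with randomly perturbed costs, and Zhang et al. (2026) for softmax classifiers. Hsu et al. (2016) do the same for market prices, and show that the relevant VC dimension grows linearly with the number of goods. By Proposition 3.1, this route cannot give our rate. For entropic transport, Rigollet and Stromme (2022) obtain dimension-free rates, with constants exponential in $\beta$.

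The closest result in form is due to Carmon et al. (2023). They show that $\widetilde{\mathcal O}(d/\epsilon+1/\epsilon^2)$ samples suffice for empirical minimizers of bounded convex Lipschitz losses on the unit ball to have excess *objective value* $\epsilon$. Passing from values to gradients by smoothness loses a factor $\beta$ and a square root, which is the obstacle CHT point out. For general convex losses, empirical minimizers need not be nearly stationary at all (Areces et al., 2026). Foster et al. (2019) obtain dimension-free gradient bounds with a different estimator, which solves a sequence of regularized problems on fresh samples.

The Markov property of stopping sets behind Lemma 3.2 is known in stochastic geometry (Zuyev, 1999; Baldin and Reiß, 2016; Last and Molchanov, 2022). Our contribution is to find this structure in the fairness dual and to transfer it to the softmax rule, where every point influences every label. A bias of order dimension over sample size, like the one in Theorem 5.3, is known for quantile regression (Bai et al., 2021).

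## 4 The recycled algorithm

> **Algorithm 1: Recycled post-processing**
>
> 1. **Input:** $L,\beta,\varepsilon,B,\eta,\tau,p$ and the sample $X_1,\dots,X_T$.
> 2. Choose $R\ge\max\{1,B^2\sqrt T\}$.
> 3. Run any optimizer on $\widehat F$ over $\Theta$, reusing the sample freely, until it reaches $\theta$ with $\Delta(\theta)\le1/(b^2T)$.
> 4. **Return** $\pi_\theta$.

The smooth part of $\widehat F$ has a $\beta b^2$-Lipschitz gradient, so proximal gradient descent completes Step 3 in polynomially many passes. Our guarantees hold for all admissible outputs simultaneously, and so do not depend on the optimizer.

The next lemma describes what is achieved on the sample. Let
$$
\mathcal R_\beta(\pi)=\mathcal R(\pi)+\frac1\beta\mathbb E\sum_\ell\pi(\ell\mid X)\log\pi(\ell\mid X),\qquad V(\pi)=\sum_{\ell,s}\big(|\widehat g_{\ell s}(\pi)|-\varepsilon_s\big)_+ .
$$
Write $\widehat{\mathcal R}_\beta$ for the empirical version of $\mathcal R_\beta$, and $\bar g$ for the projection of $\widehat g(\widehat\theta)$ onto $\mathcal E$.

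**Lemma 4.1.** *The following hold for every sample and every $\theta\in\Theta$.*

*(a) $\frac1T\sum_i\mathrm{KL}(\widehat\pi_i\,\|\,\pi_\theta(\cdot\mid X_i))\le\Delta(\theta)$.*

*(b) $\pi_{\widehat\theta}$ minimizes $\widehat{\mathcal R}_\beta(\pi)+R\,V(\pi)$ over all randomized predictions on the grid.*

*(c) $\psi(\theta)+\langle\theta,\bar g\rangle\le\Delta(\theta)/\beta$.*

## 5 Theoretical guarantees

Our main result says that empirical disparities become reliable as the empirical objective approaches its minimum.

**Theorem 5.1.** *With probability at least $1-\delta$, for all $\theta\in\Theta$,*
$$
\|g(\theta)-\widehat g(\theta)\|\le C\left(\sigma\sqrt{\frac{K\iota}{T}}+\frac{bd\iota}{T}+b\sqrt{\frac{d\iota\,\Delta(\theta)}{T}}\right).
$$

To state the consequence for Algorithm 1, let $\mathcal R_L^\star$ be the smallest risk of a prediction on the grid with $\mathcal U(\pi)=0$. Define $\theta^\circ$ by subtracting from column $s$ of $\theta$ the point of $[\min_\ell\theta_{\ell s},\max_\ell\theta_{\ell s}]$ nearest to zero. Then $\pi_{\theta^\circ}=\pi_\theta$ and $\|\theta^\circ\|\le\|\theta\|$.

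**Theorem 5.2.** *Let $\xi_T=C\big(\sigma\sqrt{K\iota/T}+bKL\iota/T\big)$. With probability at least $1-\delta$, every possible output of Algorithm 1 satisfies*
$$
\mathcal U(\pi_\theta)\le\xi_T,\qquad\mathcal R(\pi_\theta)\le\mathcal R_L^\star+\|\theta^\circ\|\,\xi_T+\frac{1+\log m}{\beta}.
$$

For fixed $p$ and $L=\sqrt T$, the unfairness is $\widetilde{\mathcal O}(T^{-1/2})$. This holds for every $\varepsilon$, including zero, and for all $\beta$ and $R$ polynomial in $T$. In contrast with the one-pass guarantee, no dual norm enters the fairness bound, and $\beta$ may be much larger than $T$. The dependence on $K$ and $p$ is worse than in the leading term of CHT.

The risk bound has the same form as theirs. Their benchmark $\mathcal R^\star$ is the best risk of a deterministic rule in $[-B,B]$ whose Kolmogorov–Smirnov disparity is at most $\varepsilon_s/2$ in each group $s$. Rounding such a rule up to the grid gives $\mathcal R_L^\star\le\mathcal R^\star+4B^2/L$.

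Neither term of $\xi_T$ can be removed.

**Theorem 5.3.** *Let $K=2$, $p=(1/2,1/2)$, $B=1$, $\varepsilon=0$ and $R\ge1$. Suppose that $T\ge C$, $2\le L\le cT/\log T$ and $\beta\ge T^6$. There is a distribution for which, with probability at least $1/3$, every minimizer $\widehat\theta$ satisfies*
$$
\mathcal U(\pi_{\widehat\theta})\ge c\left(\frac1{\sqrt T}+\frac LT\right).
$$

Up to logarithms, $L=\sqrt T$ is therefore the finest grid on which recycling keeps the parametric rate for all distributions and all polynomial $\beta$.

**Extension to unknown $\eta$ and $\tau$.** Suppose the algorithm uses estimates trained on separate data, with values in $[-B,B]$ and in the simplex. Let $t'$ be the resulting version of $t$. By Remark 2.1, Theorem 5.1 applies with $\sigma^2$ replaced by $\max\{1,\mathbb E\|t'\|^2\}$. With this replacement, the fairness guarantee becomes
$$
\mathcal U(\pi_\theta)\le\xi_T+(1+\sqrt K)\,\mathbb E\|t'(X)-t(X)\|. \tag{2}
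$$

## 6 Conclusion

For fixed groups, recycling the unlabeled sample until convergence gives worst-case unfairness of order $T^{-1/2}+L/T$, up to logarithms. This justifies data reuse at the grid size chosen by CHT. The reason is that each label has its own small block of dual variables.

**Limitations.** Our bounds are useful once $\Delta(\theta)$ is small, and do not describe every intermediate pass. They concern the unfairness measure of CHT, and do not give the same rate in Kolmogorov–Smirnov distance. The risk bound retains a dual norm. Theorem 5.3 concerns this estimator with large $\beta$ and is not a minimax bound. We have not optimized the dependence on $K$ and $p$.

## Appendix A. Proofs of the lemmas in Section 3

Set $\rho=1/(\beta bT)$. If $\|\theta-\theta'\|\le\rho$, then for all $x$ and $\ell$,
$$
|z_\ell(x,\theta)-z_\ell(x,\theta')|\le\frac1T,\qquad e^{-2/T}\le\frac{\pi_\theta(\ell\mid x)}{\pi_{\theta'}(\ell\mid x)}\le e^{2/T}. \tag{3}
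$$
Fix a $\rho$-net $\mathcal N\subset\Theta$ with $\log|\mathcal N|\le d\log(1+2R\sqrt d/\rho)\le Cd\iota$.

The optimality condition for $\widehat\theta$ says that
$$
\widehat\theta\ \text{ minimizes }\ \lambda(\theta):=\langle\theta,\widehat g(\widehat\theta)\rangle+\psi(\theta)\ \text{ over }\Theta. \tag{4}
$$
The auxiliary minimizers below are unique minimizers over compact sets. They are therefore continuous in the values $(t(x),r(x),\gamma)$ of the data points, and in particular measurable.

### A.1 Coupling

Let $z\in\mathbb R^m$ have softmax $\pi$. Let $A$ be the set of labels for which $z_\ell+\gamma_\ell$ is within $\alpha\le1/4$ of the maximum. We claim that
$$
\mathbb P(\ell\in A)\le e^\alpha\pi_\ell,\qquad\mathbb E\,2^{|A|-1}\le e^{2\alpha}. \tag{5}
$$
The first bound follows by raising $z_\ell$ by $\alpha$.

For the second, the variables $E_\ell=e^{-\gamma_\ell}/\pi_\ell$ are independent exponentials with rates $\pi_\ell$. Their minimum $E$ is a standard exponential, and $\ell\in A$ if and only if $E_\ell\le e^\alpha E$. Condition on $E$ and on the label attaining it. By memorylessness, the other labels belong to $A$ independently, each with probability at most $\pi_\ell(e^\alpha-1)E$. Hence
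$$
\mathbb E\,2^{|A|-1}\le\mathbb E\,e^{(e^\alpha-1)E}=(2-e^\alpha)^{-1}\le e^{2\alpha}.
$$

**Proof of Lemma 3.1.** Fix the sample. For $\theta'\in\mathcal N$, let $A_i(\theta')$ be the set above, with scores $z(X_i,\theta')$, noise $\gamma_i$ and $\alpha=4/T$. Put
$$
W(\theta')=\prod_i\sum_{\ell\in A_i(\theta')}\frac{\widehat\pi_{i\ell}}{\pi_{\theta'}(\ell\mid X_i)},\qquad W'(\theta')=\prod_i2^{|A_i(\theta')|-1}.
$$
The vectors $\widehat\pi_i$ do not depend on the noise. So (5) gives $\mathbb E_\gamma W(\theta')\le e^4$ and $\mathbb E_\gamma W'(\theta')\le e^8$. By Jensen's inequality,
$$
\mathbb E_\gamma\log\max_{\mathcal N}W\le4+\log|\mathcal N|,\qquad\mathbb E_\gamma\log\max_{\mathcal N}W'\le8+\log|\mathcal N|. \tag{6}
$$
Now take $\theta'\in\mathcal N$ within $\rho$ of $\widetilde\theta$. By (3), $A_i(\theta')$ contains all $n_i+1$ nearly maximal labels at $\widetilde\theta$. Thus $\sum_in_i\le\log_2W'(\theta')$, which proves the second claim.

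For the first claim, write $\widetilde z_i=z(X_i,\widetilde\theta)$ and $\widehat z_i=z(X_i,\widehat\theta)$. The subgradient condition at $\widetilde\theta$ provides probability vectors $a_i$, supported on the maximizers of $\widetilde z_i+\gamma_i$, such that
$$
\sum_i\langle a_i,\widehat z_i-\widetilde z_i\rangle+\beta T\big(\psi(\widehat\theta)-\psi(\widetilde\theta)\big)+\frac{\|\widehat\theta\|^2-\|\widetilde\theta\|^2}{dR^2}\ge0.
$$
By (4), we also have
$$
\sum_i\langle\widehat\pi_i,\widetilde z_i-\widehat z_i\rangle+\beta T\big(\psi(\widetilde\theta)-\psi(\widehat\theta)\big)\ge0.
$$
Adding the two gives $\sum_i\langle a_i-\widehat\pi_i,\widetilde z_i-\widehat z_i\rangle\le1$.

The entries of $a_i-\widehat\pi_i$ sum to zero, so we may replace scores by log-probabilities. Since $a_i$ is supported on $A_i(\theta')$, (3) then yields
$$
\sum_i\mathrm{KL}(\widehat\pi_i\,\|\,\widetilde\pi_i)\le1+\sum_{i,\ell}a_{i\ell}\log\frac{\widehat\pi_{i\ell}}{\widetilde\pi_{i\ell}}\le3+\log W(\theta').
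$$
We conclude by (6). ∎

### A.2 Stopping sets

Let $\mathcal S$ measurably assign a set to each finite unordered collection $D$ of points. Call $\mathcal S$ a *stopping set* if, for every $D$ and every point $w$,
$$
w\in\mathcal S(D)\cup\mathcal S(D+w)\quad\Longrightarrow\quad\mathcal S(D+w)=\mathcal S(D), \tag{7}
$$
where $D+w$ denotes $D$ with $w$ added.

**Lemma A.1.** *Let $\mathcal S$ be a stopping set, let $D=(Z_1,\dots,Z_T)$ be i.i.d. with law $P$, and let $f$ be bounded. For $\zeta>0$, with probability at least $1-e^{1-\zeta}\sqrt T$,*
$$
\sum_{i:Z_i\in\mathcal S(D)}f(Z_i)\le T\int_{\mathcal S(D)}(e^f-1)\,dP+\zeta.
$$

*Proof.* Let $\Pi$ be a Poisson process with intensity $\mu=TP$, and put
$$
\mathcal L_f(\Pi)=\exp\Big(\sum_{w\in\Pi,\ w\in\mathcal S(\Pi)}f(w)-\int_{\mathcal S(\Pi)}(e^f-1)\,d\mu\Big).
$$
Every tuple of points has exactly one subtuple $D'$ such that the points of $D'$ lie outside $\mathcal S(D')$ and all remaining points lie inside $\mathcal S(D')$. For existence, delete the points inside the set of the full tuple one at a time, using (7). For uniqueness, insert the remaining points one at a time, which shows that $\mathcal S(D')$ is the set of the full tuple.

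Summing over the sizes $k$ of $D'$ and $j$ of the remainder, we get
$$
\mathbb E\,\mathcal L_f(\Pi)=e^{-T}\sum_{k,j\ge0}\frac1{k!\,j!}\int\mathbb 1\{D'\cap\mathcal S(D')=\emptyset\}\Big(\int_{\mathcal S(D')}e^fd\mu\Big)^je^{-\int_{\mathcal S(D')}(e^f-1)d\mu}\,\mu^k(dD').
$$
After summation over $j$, the factors involving $f$ reduce to $e^{\mu(\mathcal S(D'))}$. The expectation therefore does not depend on $f$, and it equals $1$ for $f=0$.

Given that it has $T$ points, $\Pi$ has the law of $D$. This event has probability at least $1/(e\sqrt T)$ by Stirling's bound. Hence $\mathbb E\,\mathcal L_f(D)\le e\sqrt T$, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.2.**

*Step 1: fixing a row.* For a label $\ell$ and $v\in[-R,R]^K$, let $\theta^{\ell,v}(D)$ minimize $\Phi_D$ over the slice $\{\theta\in\Theta:\theta_\ell=v\}$.

Suppose that $w\in\mathcal C_\ell(\theta)$ for some $\theta$ in the slice. Then $\Phi_{D+w}-\Phi_D$ is constant on a neighborhood of $\theta$ in the slice. By convexity, $\theta$ minimizes one of these functions on the slice if and only if it minimizes the other. Thus $D\mapsto\mathcal C_\ell(\theta^{\ell,v}(D))$ satisfies (7).

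*Step 2: a net for that row.* From now on $D=(Z_1,\dots,Z_T)$. The function $\Phi_D$ is Lipschitz on $\Theta$ with constant $M'=\beta T(b+M)+2$. Fix a net $\mathcal N'$ of $[-R,R]^K$ with radius $\rho'=\rho^2/(dR^2M')$ and $\log|\mathcal N'|\le CK\iota$.

For each $\ell$, take $v\in\mathcal N'$ nearest to $\widetilde\theta_\ell$, and write $\theta^{(\ell)}=\theta^{\ell,v}(D)$. Replacing row $\ell$ of $\widetilde\theta$ by $v$ raises $\Phi_D$ by at most $M'\rho'$. By strong convexity,
$$
\frac{\|\theta^{(\ell)}-\widetilde\theta\|^2}{dR^2}\le\Phi_D(\theta^{(\ell)})-\Phi_D(\widetilde\theta)\le M'\rho'.
$$
So $\|\theta^{(\ell)}-\widetilde\theta\|\le\rho$.

*Step 3: concentration.* Apply Lemma A.1 to each stopping set of Step 1 with $v\in\mathcal N'$, and to each function $f=\langle u,t\rangle/(bk)$. Here $k\in[T]$, and $u$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^K$ of size at most $5^K$. For a suitable $1\le\zeta\le CK\iota$, all these inequalities hold outside an event of probability $\delta/(2mT)$.

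Define
$$
H'_\ell=\sum_i\mathbb 1\{Z_i\in\mathcal C_\ell(\theta^{(\ell)})\}\,t(X_i)-Tg_\ell(\theta^{(\ell)}),\qquad\nu_\ell=\int\pi_{\theta^{(\ell)}}(\ell\mid x)\|t(x)\|^2\,d\mathbb P_X(x).
$$
Since $e^f-1\le f+f^2$ for $|f|\le1$, on the good event we have
$$
\langle u,H'_\ell\rangle\le\frac{T\nu_\ell}{bk}+bk\zeta\qquad\text{for all }\ell,u,k.
$$
Choose $k=\max\{1,\lceil\sqrt{T\nu_\ell/(b^2\zeta)}\,\rceil\}$, which is at most $T$. This gives $\|H'_\ell\|\le4\sqrt{T\nu_\ell\zeta}+2b\zeta$. By Step 2 and (3), $\sum_\ell\nu_\ell\le e^{2/T}\sigma^2$. Therefore
$$
\|H'\|\le C\big(\sigma\sqrt{TK\iota}+b\sqrt m\,K\iota\big). \tag{8}
$$

By Markov's inequality, with probability at least $1-\delta/2$ over the sample, the conditional probability that (8) fails is at most $1/(mT)$. We always have $\|H'\|\le2mTb$. For such samples, (8) thus holds for $\mathbb E_\gamma\|H'\|$ with an extra term $2b$.

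*Step 4: returning to $\widetilde\theta$.* Compare the indicators of $Z_i\in\mathcal C_\ell(\theta^{(\ell)})$ and $Z_i\in\mathcal C_\ell(\widetilde\theta)$. By (3), they agree for all $\ell$ if $n_i=0$. Otherwise they differ for at most $n_i+1\le2n_i$ labels. Also by (3),
$$
T\sum_\ell\|g_\ell(\theta^{(\ell)})-g_\ell(\widetilde\theta)\|\le Tb(e^{2/T}-1)\le3b.
$$
Hence $\|H-H'\|\le2b\sum_in_i+3b$, and Lemma 3.1 concludes the proof. ∎

### A.3 Bias and localization

**Proof of Lemma 3.3.** Condition on the sample and on all noise vectors except $\gamma_i$. Let $\Phi_{-i}$ be the objective without point $i$. Let $\theta^\ell$ minimize $\Phi_{-i}(\theta)+z_\ell(X_i,\theta)$ over $\Theta$. It does not depend on $\gamma_i$.

Near any $\theta$ with $Z_i\in\mathcal C_\ell(\theta)$, this objective differs from $\Phi_D$ by a constant. Consequently $Z_i\in\mathcal C_\ell(\widetilde\theta)$ if and only if $Z_i\in\mathcal C_\ell(\theta^\ell)$, and in that case $\widetilde\theta=\theta^\ell$.

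Put $P_{\ell k}=\pi_{\theta^\ell}(k\mid X_i)$ and $q_\ell=P_{\ell\ell}$. Then $\mathbb E\,h_{i\ell}=q_\ell$, and the probability of a tie is $\kappa=1-\sum_\ell q_\ell\le\mathbb E\,n_i$.

Adding the optimality inequalities for $\theta^\ell$ and $\theta^k$ gives
$$
z_\ell(X_i,\theta^\ell)+z_k(X_i,\theta^k)\le z_\ell(X_i,\theta^k)+z_k(X_i,\theta^\ell).
$$
After exponentiating and normalizing, this reads $q_\ell q_k\le P_{k\ell}P_{\ell k}$. By the arithmetic–geometric mean inequality,
$$
q_\ell P_{\ell k}+q_kP_{k\ell}\ge2q_\ell q_k .
$$
Sum over $\ell$ and use $\sum_\ell P_{k\ell}=1$. We obtain
$$
\mathbb E\,\widetilde\pi_{ik}\ge\sum_\ell q_\ell P_{\ell k}\ge(1-2\kappa)q_k.
$$
It follows that
$$
\sum_k|\mathbb E\,\widetilde\pi_{ik}-q_k|=\kappa+2\sum_k(q_k-\mathbb E\,\widetilde\pi_{ik})_+\le5\kappa.
$$
Averaging over the other noise vectors proves the lemma. ∎

**Proof of Lemma 3.4.** Take $\theta,\theta'\in\mathcal N$, and take $u$ in a $1/2$-net of the unit sphere of $\mathbb R^{m\times K}$ of size at most $5^d$. Set
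$$
f(x)=\sum_\ell\big(\pi_\theta(\ell\mid x)-\pi_{\theta'}(\ell\mid x)\big)\langle u_\ell,t(x)\rangle .
$$
Then $|f(x)|\le b\|\pi_\theta(\cdot\mid x)-\pi_{\theta'}(\cdot\mid x)\|_1\le2b$.

Apply Bernstein's inequality to $f$ and to $f^2$, with a union bound over the at most $e^{Cd\iota}$ choices. With probability at least $1-\delta/2$, all of them satisfy
$$
\sum_if(X_i)-T\,\mathbb Ef\le C\big(\sqrt{d\iota\,T\,\mathbb Ef^2}+bd\iota\big),\qquad T\,\mathbb Ef^2\le2\sum_if(X_i)^2+Cb^2d\iota.
$$
The first left-hand side is $\langle u,G(\theta)-G(\theta')\rangle$, so the claim holds on $\mathcal N$. By (3), moving a point of $\Theta$ to the net changes each probability vector by at most $3/T$ in $\ell_1$ norm, and changes $G$ by at most $6b$. The claim therefore extends to $\Theta$. ∎

## Appendix B. Proof of Lemma 4.1

Recall $\lambda$ from (4). The Bregman divergence of log-sum-exp is a Kullback–Leibler divergence, so
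$$
\Delta(\theta)=\frac1T\sum_i\mathrm{KL}\big(\widehat\pi_i\,\|\,\pi_\theta(\cdot\mid X_i)\big)+\beta\big(\lambda(\theta)-\lambda(\widehat\theta)\big). \tag{9}
$$
Both terms are nonnegative, which gives (a).

Minimizing $\lambda$ coordinate by coordinate gives $\lambda(\widehat\theta)=-R\,V(\pi_{\widehat\theta})$. By the Gibbs variational principle, $\pi_{\widehat\theta}$ minimizes $\widehat{\mathcal R}_\beta(\pi)-\langle\widehat\theta,\widehat g(\pi)\rangle$. Hence, for every $\pi$,
$$
\widehat{\mathcal R}_\beta(\pi_{\widehat\theta})+R\,V(\pi_{\widehat\theta})\le\widehat{\mathcal R}_\beta(\pi)-\langle\widehat\theta,\widehat g(\pi)\rangle-\psi(\widehat\theta)\le\widehat{\mathcal R}_\beta(\pi)+R\,V(\pi).
$$
This is (b).

Finally, the entrywise $\ell_1$ norm of $\bar g-\widehat g(\widehat\theta)$ is $V(\pi_{\widehat\theta})$. Thus
$$
\psi(\theta)+\langle\theta,\bar g\rangle\le\lambda(\theta)+R\,V(\pi_{\widehat\theta})=\lambda(\theta)-\lambda(\widehat\theta),
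$$
and (c) follows from (9). ∎

## Appendix C. Proofs of the statistical guarantees

**Proof of Theorem 5.1.** Fix a sample on which the conclusions of Lemmas 3.2 and 3.4 hold, and fix $\theta\in\Theta$. For every value of the noise,
$$
G(\theta)=\big(G(\theta)-G(\widetilde\theta)\big)+H+\sum_i(\widetilde\pi_i-h_i)\,t(X_i)^\top .
$$
The left side does not depend on the noise. We apply $\mathbb E_\gamma$ first and take norms afterwards.

For the first term, Pinsker's inequality and Lemmas 4.1(a) and 3.1 give
$$
\mathbb E_\gamma\sum_i\|\pi_\theta(\cdot\mid X_i)-\widetilde\pi_i\|_1^2\le4T\Delta(\theta)+Cd\iota.
$$
By Lemma 3.4 and Jensen's inequality, this term contributes at most $Cb(d\iota+\sqrt{d\iota\,T\Delta(\theta)})$.

The second term is bounded by Lemma 3.2. By Lemmas 3.3 and 3.1, the third contributes at most $5b\sum_i\mathbb E_\gamma n_i\le Cbd\iota$. Dividing by $T$ gives the result. ∎

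**Proof of Theorem 5.2.** *Fairness.* In Lemma 4.1(b), compare $\pi_{\widehat\theta}$ with the uniform prediction. The latter has maximal entropy, risk at most $4B^2$, and empirical disparities $\bar t_s/m$. Therefore
$$
\|\widehat g(\widehat\theta)-\bar g\|\le V(\pi_{\widehat\theta})\le\|\bar t\|_1+4B^2/R\le\|\bar t\|_1+4/\sqrt T. \tag{10}
$$
By Bernstein's inequality in each coordinate, with probability at least $1-\delta/2$,
$$
\|\bar t\|_1\le C\big(\sigma\sqrt{K\iota/T}+bK\iota/T\big).
$$
For an output $\theta$ of the algorithm, Lemma 4.1(a) and Pinsker's inequality give
$$
\|\widehat g(\theta)-\widehat g(\widehat\theta)\|\le b\sqrt{2\Delta(\theta)}\le\sqrt{2/T}.
$$
Combine these bounds with Theorem 5.1 at level $\delta/2$, and use $\sigma\ge1$. We get $\|g(\theta)-\bar g\|\le\xi_T$. Since $\bar g\in\mathcal E$, the fairness bound follows.

*Risk.* Each function $x\mapsto\varepsilon_s|x|+x\bar g_{\ell s}$ is nonnegative and positively homogeneous. Each $\theta^\circ_{\ell s}$ lies between $0$ and $\theta_{\ell s}$. Lemma 4.1(c) thus implies $\psi(\theta^\circ)+\langle\theta^\circ,\bar g\rangle\le1/\beta$.

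Let $\pi$ satisfy $g(\pi)\in\mathcal E$, so that $-\langle\theta^\circ,g(\pi)\rangle\le\psi(\theta^\circ)$. The Gibbs principle for $\pi_{\theta^\circ}=\pi_\theta$ gives
$$
\mathcal R_\beta(\pi_\theta)-\mathcal R_\beta(\pi)\le\langle\theta^\circ,g(\theta)-g(\pi)\rangle\le\langle\theta^\circ,g(\theta)-\bar g\rangle+\frac1\beta\le\|\theta^\circ\|\xi_T+\frac1\beta.
$$
We conclude using $\mathcal R-\beta^{-1}\log m\le\mathcal R_\beta\le\mathcal R$. ∎

**Proof of (2).** Repeat the fairness argument with $t'$ and the estimated costs. The vector $t'$ need not be centered, so the bound on (10) gains the term $\|\mathbb E\,t'\|_1\le\sqrt K\,\mathbb E\|t'-t\|$. For any prediction, the disparity matrices computed with $t$ and with $t'$ differ in norm by at most $\mathbb E\|t'-t\|$. ∎

## Appendix D. Proofs of the lower bounds

For $p=(1/2,1/2)$ we have $t_2=-t_1$. In this appendix $t$, $g_\ell$ and $\widehat g_\ell$ denote first coordinates. Any law of $(\eta,t)$ on $[-1,1]^2$ with $\mathbb E\,t=0$ is realized by taking $X=(\eta,t)$ and $\tau_1=(1-t)/2$. The scores are $\beta(\vartheta_\ell t-(\eta-y_\ell)^2)$, where $\vartheta_\ell=\theta_{\ell1}-\theta_{\ell2}$ can take any value in $[-2,2]$.

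**Proof of Proposition 3.1.** Choose grid points $x_1,\dots,x_J\in[1/2,1]$ at mutual distances at least $1/(4J)$. Give mass $1/(2J)$ to each atom $(\eta,t)=(x_j,x_j^2)$. Put the remaining mass $1/2$ on one more atom, chosen so that $\mathbb E\,t=0$. Let $N_j$ and $N_*$ be the sample counts of these atoms.

Let $\alpha=1/(32J^2)$ and $I=\{j:N_j\ge T/(2J)\}$. Set $\vartheta_0=0$. At the grid point $x_j$, set $\vartheta=-1-\alpha$ if $j\in I$, and $\vartheta=-1+\alpha$ otherwise. At all other labels set $\vartheta=-2$.

For atom $j$, the scores divided by $\beta$ are:

- $-x_j^2$ at label $0$;
- $-x_j^2-\alpha x_j^2$ at $x_j$ if $j\in I$, and $-x_j^2+\alpha x_j^2$ if $j\notin I$;
- at most $-x_j^2-\alpha$ at every other label.

The best label wins by at least $\alpha/4$, and $\beta\alpha/4\ge\log(mT)$. So atom $j$ receives label $0$ with probability within $1/T$ of $\mathbb 1\{j\in I\}$. Hence
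$$
\widehat g_0-g_0\ge\frac14\sum_j\Big(\frac{N_j}T-\frac1{2J}\Big)_+-\Big|\frac{N_*}T-\frac12\Big|-\frac2T .
$$
Each $N_j$ is binomial with mean at least $1$. Comparing its second and fourth central moments gives $\mathbb E(N_j-\mathbb EN_j)_+\ge c\sqrt{T/J}$. Taking expectations proves the claim. ∎

**Proof of Theorem 5.3.** We build a distribution on which each of $J$ labels is balanced by a ratio of two sample counts. Each ratio is biased upward, and these biases add up at label $0$.

*Step 1: the distribution.* Let $1\le J\le L/2$, to be chosen later. Put $\alpha=1/(4L^2)$ and $t_j=4j^2/(4j^2+1)\in[4/5,1)$. In the coordinates $(\eta,t)$, the atoms are
$$
x_j^+=(\alpha t_j/y_j,\ t_j)\quad(1\le j\le J),\qquad x_j^-=(2y_j,\ -1)\quad(0\le j\le J).
$$
Let $a=1/\sum_j(1+t_j)$, so that $1/(2J)\le a\le1/J$. For $j\ge1$, give $x_j^+$ mass $a$ and $x_j^-$ mass $a/4$. Give $x_0^-$ mass $a\sum_j(t_j-1/4)$. The masses sum to one and $\mathbb E\,t=0$.

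Define $w_\ell=y_\ell^2-\alpha\mathbb 1\{\ell\ne0\}$. Using $1-t_j=\alpha t_j/y_j^2$, we find
$$
r_\ell-w_\ell t=\begin{cases}\eta^2+\alpha t_j(1-\ell/j)^2\,\mathbb 1\{\ell\neq0\}&\text{at }x_j^+,\\[2pt] 2y_j^2+2(y_\ell-y_j)^2-\alpha\mathbb 1\{\ell\ne0\}&\text{at }x_j^-.\end{cases}
$$
Call the labels $0$ and $j$ *allowed* for $x_j^+$, and the label $j$ allowed for $x_j^-$. Let $c_\ell(x)$ be the displayed quantity minus its minimum over $\ell$. Then $c_\ell(x)=0$ at allowed labels, and $c_\ell(x)\ge1/(2L^4)$ at all others.

*Step 2: a good event.* For $j\ge1$, write the counts of $x_j^+$ and $x_j^-$ as
$$
N_j^+=aT(1+u_j),\qquad N_j^-=\tfrac a4T(1+v_j).
$$
Let $\mathcal A$ be the event that $\bar t\ge0$ and that every atom's count is between $1/2$ and $3/2$ times its mean. Since $4/5\le|t|\le1$, the Berry–Esseen theorem gives $\mathbb P(\bar t\ge0)\ge0.45$ for $T\ge C$. Since $J\le cT/\log T$, Chernoff's bound then gives $\mathbb P(\mathcal A)\ge0.4$.

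*Step 3: the empirical solution on $\mathcal A$.* For every prediction, $\sum_\ell|\widehat g_\ell|=\bar t+2\sum_\ell(-\widehat g_\ell)_+$. So the objective of Lemma 4.1(b) equals
$$
Q(\pi)=\frac1T\sum_{i,\ell}\pi(\ell\mid X_i)c_\ell(X_i)+\sum_\ell\Big(w_\ell\,\widehat g_\ell(\pi)+4R\big(-\widehat g_\ell(\pi)\big)_+\Big),
$$
plus a constant, plus an entropy term in $[-\beta^{-1}\log m,0]$.

Let $\omega(\pi)$ be the empirical probability of a label that is not allowed. We have $w_0=0$, and $3/(4L^2)\le w_\ell\le1$ for $\ell\ne0$. Therefore
$$
Q(\pi)\ge\frac1{2L^4}\Big(\omega(\pi)+\sum_{\ell\ne0}|\widehat g_\ell(\pi)|\Big).
$$

Consider the prediction that uses only allowed labels and sends $x_j^+$ to $j$ with probability $N_j^-/(t_jN_j^+)$. On $\mathcal A$ this number is at most $15/16$. This prediction has $\widehat g_\ell=0$ for $\ell\ne0$ and $\widehat g_0=\bar t\ge0$, so its value of $Q$ is zero. Every minimizer $\widehat\theta$ therefore satisfies
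$$
\omega(\pi_{\widehat\theta})+\sum_{\ell\neq0}|\widehat g_\ell(\widehat\theta)|\le\frac{2L^4\log m}\beta\le\frac2T. \tag{11}
$$

Put $q_j=t_j\pi_{\widehat\theta}(j\mid x_j^+)$. By (11), $\sum_j|N_j^+q_j-N_j^-|\le4$. Hence
$$
\sum_ja\,|q_j-N_j^-/N_j^+|\le8/T.
$$
On $\mathcal A$, the population probability of a label that is not allowed is at most $2\omega(\pi_{\widehat\theta})\le4/T$. Since $\sum_\ell g_\ell=0$, we obtain
$$
-g_0(\widehat\theta)=\sum_ja\big(q_j-\tfrac14\big)+\mathcal O(1/T)=\frac a4\,W+\mathcal O(1/T),\qquad W=\sum_{j=1}^J\Big(\frac{1+v_j}{1+u_j}-1\Big), \tag{12}
$$
with absolute constants. As $\mathcal U(\pi_{\widehat\theta})\ge|g_0(\widehat\theta)|$, it remains to bound $|W|$ from below.

*Step 4: large $L$.* Suppose $L\ge C_0\sqrt T$ for a large absolute constant $C_0$, and take $J=\lfloor L/2\rfloor$. We use the identity
$$
\frac{1+v}{1+u}-1=v-u-uv+u^2\,\frac{1+v}{1+u}.
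$$
On $\mathcal A$ it gives $W\ge W_1+W_2$, where
$$
W_1=\sum_j(v_j-u_j),\qquad W_2=\sum_j(u_j^2/3-u_jv_j).
$$
The variables $u_j$ and $v_j$ are the sample means of the centered functions $\phi_j=\mathbb 1_{x_j^+}/a-1$ and $\chi_j=4\cdot\mathbb 1_{x_j^-}/a-1$. Since $|\sum_j(\chi_j-\phi_j)|\le8J$, we have $\mathbb E\,W_1^2\le64J^2/T$.

Next, $W_2=T^{-2}\sum_{i,i'}k(X_i,X_{i'})$, where
$$
k(x,x')=\sum_j\phi_j(x)\big(\phi_j(x')/3-\chi_j(x')\big).
$$
This kernel is centered in each argument. Its diagonal has mean
$$
\mathbb E\,k(X,X)=J\Big(\frac{1/a-1}3+1\Big)\ge\frac{J^2}3.
$$
Moreover $|k|\le CJ^2$ always, and $|k(x,x')|\le CJ$ unless $x$ and $x'$ carry the same index $j\ge1$. For independent arguments, that event has probability at most $C/J$. Hence
$$
\mathbb E\,W_2\ge\frac{J^2}{3T},\qquad\operatorname{Var}W_2\le C\Big(\frac{J^4}{T^3}+\frac{J^3}{T^2}\Big).
$$
By Chebyshev's inequality, for $C_0$ and $T$ large enough, with probability at least $0.95$,
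$$
W_1+W_2\ge\frac{J^2}{6T}-\frac{CJ}{\sqrt T}\ge\frac{J^2}{12T}.
$$
Intersect this event with $\mathcal A$ and use (12). With probability at least $0.35$, we get $\mathcal U(\pi_{\widehat\theta})\ge cL/T$, which is the dominant term in this range.

*Step 5: small $L$.* If $L<C_0\sqrt T$, take $J=1$. On $\mathcal A$ we have $|W|\ge\frac23|v_1-u_1|$. The variable $v_1-u_1$ is the sample mean of a centered, nondegenerate variable whose law does not depend on $L$ or $T$. By the central limit theorem, $|v_1-u_1|\ge c/\sqrt T$ with probability at least $0.95$ for $T\ge C$. Then (12) gives $\mathcal U(\pi_{\widehat\theta})\ge c/\sqrt T$ with probability at least $0.35$. Since $L/T<C_0/\sqrt T$ in this range, the proof is complete. ∎
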